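# RollBiF: Optimal Precision under Bits Freezing via Rolling Digits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bits freezing stores a model parameter in $m$ bits and rewrites one of them per round, in cyclic order. It was proposed for federated learning as a way to separate precision from communication cost. However, the existing scheme requantizes on the server, so the frozen bits can change and all $m$ bits travel on the downlink. We ask how many of the $m$ bits can be useful when frozen bits really stay frozen. Suppose a parameter moves by at most $\delta$ per round and must always be represented to within $\lambda\delta$. We determine the best effective precision over all number formats, to leading order, and find that it is discontinuous in $\lambda$. For $1<\lambda\le2$ it is only $\log_2m+O(1)$ bits. For $\lambda>2$ it is $(1-h(\lambda))m+O(\sqrt m)$ bits, where $h$ is the growth rate of an explicit recursion. Just above $\lambda=2$, the useful fraction is already $1-\log_2\frac{1+\sqrt5}{2}\approx0.306$. For odd $\lambda$ it is $(\lambda-1)/(\lambda+1)$, attained by a simple format. With $n$ activated bits per round, the jump occurs at $\lambda=2/(2^n-1)$, exactly twice the error available to a decoder with unlimited memory.

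## I. Introduction

In federated learning (FL), a server and its clients exchange model parameters in every round [1], so the number of bits per parameter is a main cost of training. Li et al. [2] recently proposed Federated Bits Freezing (FedBiF). Each parameter is an $m$-bit integer. In each round, clients train and upload one bit and freeze the others, and the activated position cycles through the word. The aim is to obtain $m$-bit precision from one-bit updates.

However, FedBiF freezes bits only on the clients. The server averages and requantizes, which can change any bit, and then sends the whole word again. The convergence theorems in [2] also assume that all $m$ bits are activated.

Freezing the global model as well would be valuable. The downlink would cost one bit per parameter, and a client that had missed $j$ rounds would need only $\min(j,m)$ bits per parameter to catch up. The ordinary binary format cannot support this, because passing from $0111$ to $1000$ one bit at a time causes a large error. This leaves a natural question: **with the best possible number format, how much precision does a cyclically frozen $m$-bit word provide?**

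In this paper, we answer this question. The answer depends on the *lag* $\lambda$, the permitted error divided by the largest step of the parameter. Delta modulation, whose decoder remembers every past bit, has lag 1. One might expect each extra amount of lag to buy a proportional share of useful bits. We show that no positive share is available up to and including $\lambda=2$. Immediately above 2, more than 30% of the word is useful.

The obstruction is that two distant parameter values can be steered so that they write the same bits for $m$ rounds. Once this becomes impossible, only a counting bound remains. We attain that bound with a family of formats called **Rolling-digit Bits Freezing (RollBiF)**.

The contributions are as follows.

- We determine the effective precision of cyclic bits freezing to leading order, for any number of activated bits. It jumps from logarithmic to linear in $m$ at exactly twice the classical data-rate limit.
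- We compute the size of the jump in closed form, as well as the useful fraction at every integer lag $\lambda\ge3$. We also show that a loss linear in $m$ remains when all parameters are decoded jointly.
- We give an explicit format that is optimal to within $\log_2(m/\lambda+1)+6$ bits at every odd lag $\lambda\ge3$. It yields an $O(1/\sqrt T)$ guarantee for $T$ rounds of convex FL with one activated bit and $m=\log_2T+O(1)$.

## II. Related Work

### A. Downlink Compression in Federated Learning

LFL [3] quantizes global model updates, which requires clients to maintain a synchronized estimate. DoCoFL [4] lets a client download an older anchor model and then a compressed correction. Hu, Chen and Larsson [5] combine full broadcasts with two levels of differential updates, so that devices can recover from missed messages. RollBiF also uses anchors and differences. In contrast to these methods, it need not store any one anchor in full, and it comes with a matching bound over all formats.

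### B. Tracking under a Rate Constraint

Delta modulation and leaky prediction are classical [6]. Data-rate theory [7], [8] shows that $n$ bits per round can track a bounded-step signal on the line with lag $1/(2^n-1)$, and no less, when the decoder has unlimited memory. We borrow its technique of measuring the growth of uncertainty sets, including its use of the Brunn–Minkowski inequality. Our function $h$ is a causal relative of the $\varepsilon$-entropy of Lipschitz functions [9], and is similar in spirit to invariance feedback entropy [10].

The closest result we know is due to Etezadi, Khisti and Trott [11]. They stream long vectors from a Markov source with vanishing error probability, and require recovery within $W$ steps of an erasure burst. They bound the optimal rate on both sides by the predictive rate plus a term that decays as $1/(W+1)$. Our formula above the threshold has the same form. In our worst-case setting, we prove that this form is asymptotically exact above a sharp threshold and fails at the threshold itself.

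### C. Counters and Finite-Memory Automata

Seiferas and Vitányi [12] maintain counters under a prescribed access order, using redundant digits and frequent visits to low-order positions. Cyclic freezing visits every position equally often. Automata whose behavior is determined by their last few inputs go back to [13], and following two paths with equal labels is a standard test for this property. Our impossibility proof applies that idea to the total length of two uncertainty sets. Lemma 1 below is the familiar digit-by-digit inversion of a triangular map [14].

## III. Preliminaries

### A. Cyclic Bits Freezing

Logarithms are to base 2. A word of $m=nW$ bits is divided into $W$ cells of $n$ bits, and $q=2^n$. In round $t$, cell $t\bmod W$ is overwritten with a symbol $b_t\in\{0,\dots,q-1\}$. FedBiF uses $n=1$ by default and tests larger $n$ in its ablations. Given $t$, the word carries the same information as $(b_{t-W+1},\dots,b_t)$.

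A *trajectory* is a sequence $x_0,x_1,\ldots\in[0,R]$ with $|x_t-x_{t-1}|\le\delta$. One coordinate of projected SGD with clipped gradients is an example.

A *format* consists of a deterministic encoder and decoder. The encoder chooses the initial word from $x_0$, and chooses $b_t$ from $x_0,\dots,x_t$. The decoder computes $\hat x_t$ from $t$ and the current word only. The format is *accurate* if $|\hat x_t-x_t|\le\varepsilon$ for every trajectory and every $t\ge0$.

### B. Effective Precision

Let $\lambda=\varepsilon/\delta$, and let $R^*$ be the supremum of the ranges $R$ that admit an accurate format. The *effective precision* is

$$P_n(m,\lambda)=\log\frac{R^*}{2\varepsilon}.$$

This is the bit width of an unfrozen uniform quantizer with the same range and error, so $0\le P_n\le m$. Table I lists the main notation.

**Table I. Notation.**

| Notation | Description |
|---|---|
| $m$, $n$ | Stored bits, and activated bits per round |
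| $W=m/n$, $q=2^n$ | Cycle length and alphabet size |
| $\lambda=\varepsilon/\delta$ | Lag |
| $\lambda_0=1/(q-1)$ | Least lag with unlimited decoder memory |
| $\lambda_c=2/(q-1)$ | Critical lag |
| $\varphi=(1+\sqrt5)/2$ | Golden ratio |

As a baseline, consider the ordinary binary format with a fixed step size and $n=1$. A bit can flip only if its weight is at most $2\varepsilon+\delta$. These weights sum to less than $2(2\varepsilon+\delta)$, and they must carry the estimate across a distance of $R-2\varepsilon$. Hence $R/(2\varepsilon)\le3+1/\lambda$. For $\lambda\ge1$ this is at most two effective bits, whatever $m$ is.

Except in Section IV-D and its proof, we rescale so that $\delta=1/2$ and $2\varepsilon=\lambda$. An interval known to contain the parameter then grows in length by 1 per round. Its midpoint is accurate as long as its length is at most $\lambda$.

## IV. Methodology

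Section IV-A presents RollBiF for one activated bit and odd lag. Section IV-B extends it to every $\lambda>\lambda_c$. Section IV-C states the optimality results, and Section IV-D applies them to training. Both formats are initialized by running them for more than $W$ rounds on the constant history $x_t=x_0$, $t\le0$.

### A. Rolling Digits

Digits written in different rounds describe different numbers. This causes no loss if the differences between those numbers are known. For a base $Q$, write $\operatorname{dig}_i(A)=\lfloor A/Q^i\rfloor\bmod Q$.

**Lemma 1.** *Given integers $o_0,\dots,o_{J-1}$, the digits $\operatorname{dig}_i(A+o_i)$, $0\le i<J$, determine the integer $A$ modulo $Q^J$.*

Indeed, $A\bmod Q^i$ gives $(A+o_i)\bmod Q^i$. The next digit then gives $(A+o_i)\bmod Q^{i+1}$, and hence $A\bmod Q^{i+1}$.

Let $n=1$, $\lambda=2k-1\ge3$ and $J=m-\lceil m/k\rceil\ge1$. During rounds $jk,\dots,jk+k-1$, the estimate is

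$$y_j=k\,(A_j-j/2),$$

where $A_j$ is an integer *anchor*. The first anchor is chosen so that $|x_{jk}-y_j|\le k/2$. There are two kinds of rounds.

- **Sign rounds.** In round $jk$, write $b=1$ if $x_{jk}\ge y_{j-1}$, and $b=0$ otherwise. Set $A_j=A_{j-1}+b$, so that $y_j=y_{j-1}\pm k/2$.
- **Digit rounds.** Number the remaining rounds consecutively. In the $i$-th one, write binary digit $i\bmod J$ of the current anchor.

The word always contains $J$ consecutive digit rounds and all later sign bits. The sign bits tell the decoder how far the anchor has moved since each digit was written. Lemma 1 therefore recovers the current anchor modulo $2^J$.

### B. Rolling Digits at Arbitrary Lag

For general $\lambda$, we let the times at which the interval is cut depend on the trajectory. A *list for* $w\in[0,\lambda]$ is a finite sequence $a_1,\dots,a_r\in[0,\lambda]$ with $\sum_i a_i\ge w+1$. Intervals of these lengths can cover an interval of length $w$ after one round of growth. Define

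$$N_0(w)=1,\qquad N_{t+1}(w)=\min_{\text{lists for }w}\ \sum_iN_t(a_i),\qquad h(\lambda)=\lim_{t\to\infty}\frac{\log N_t(\lambda)}{t}.\tag{1}$$

The function $h$ does not depend on $n$. Put $K=2^{h(\lambda)\lceil\lambda\rceil}$.

**Lemma 2.** *The limit in (1) exists and is nonincreasing in $\lambda$. For all $t$ and $w$,*

$$K^{-1}2^{ht}\le N_t(w)\le K2^{ht}.$$

*If $\lambda\ge\lambda_c$, the minimum in (1) is attained by a list with at most $q$ entries.*

Fix $\lambda>\lambda_c$ and a depth $B$. Unfolding (1) with such lists gives a tree whose nodes carry lengths. Its root has length $\lambda$, and a node of length $w$ at height $j$ has $N_j(w)$ leaves below it. Many copies of this tree can share one alphabet with few collisions.

**Lemma 3.** *Let $\nu=\lfloor(n-h)B\rfloor$. The edges of $2^\nu$ copies of the tree can be labelled with $q$ symbols so that sibling edges have different labels, and each string of length $B$ is spelled by at most $7K$ root-to-leaf paths.*

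The format works in blocks. A block starts with a payload $z\in\{0,\dots,2^\nu-1\}$ and an integer anchor $A$ such that the parameter lies in

$$I(A)=[A\lambda/4,\ A\lambda/4+\lambda].$$

**Tree phase.** For $B$ rounds, the encoder descends copy $z$ of the tree, starting with the interval $I(A)$. In each round it enlarges the current interval by $1/2$ on each side. It covers the result from left to right with intervals of the children's lengths, moves to a child containing $x_t$, and writes that edge's label.

**Tail phase.** A *fine* round cuts the enlarged interval into $q$ equal parts and writes the index of a part containing $x_t$. A *coarse* round uses $q/2$ parts, which leaves one spare bit. Put

$$c=\Big\lceil\log_q\frac{\lambda}{\lambda-\lambda_c}\Big\rceil,\qquad \ell=\lceil\log(7K)\rceil,\qquad E=\ell(c+1)+1.\tag{2}$$

The tail has $E$ rounds. It consists of $\ell$ groups, each with $c$ fine rounds followed by one coarse round, and then a last fine round. The spare bits record the rank of the path taken among all paths spelling the same string. The next anchor is $\lfloor4a/\lambda\rfloor$, where $a$ is the left end of the final interval.

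Finally, let $J=\lfloor W/(B+E)\rfloor-1$. The payload of block $j$ is digit $j\bmod J$ of its anchor in base $2^\nu$.

### C. Precision Analysis

In the main theorem, $n$ is fixed and $m\to\infty$ through multiples of $n$. Implied constants may depend on $n$ and $\lambda$.

**Theorem 1 (Effective precision).**

*(a) If $\lambda_0<\lambda\le\lambda_c$, then $P_n(m,\lambda)=\log m+O(1)$.*

*(b) If $\lambda>\lambda_c$, then*

$$\Big(1-\frac{h(\lambda)}n\Big)m-O(\sqrt m)\ \le\ P_n(m,\lambda)\ \le\ \Big(1-\frac{h(\lambda)}n\Big)m+\log m+O(1).$$

*(c) The transition is exponentially narrow. If $\lambda<\lambda_c(1+2^{-m-2})$, then*

$$P_n(m,\lambda)\le\log\Big(1+\frac{4W+2}{\lambda}\Big).\tag{3}$$

*If instead $\lambda$ tends to $\lambda_c$ from above with $\log\frac1{\lambda-\lambda_c}=o(m)$, then $P_n(m,\lambda)/m\to1-h(\lambda_c)/n$.*

**Theorem 2 (Values of $h$).**

*(a) The function $h$ is right-continuous at $\lambda_c$, and*

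$$2^{h(\lambda_c)}=\frac{q+\sqrt{q^2+8q}}4\le\frac{\varphi}{2}\,q.$$

*(b) For an integer $\lambda\ge2$, we have $h(\lambda)=\log\rho$, where $\rho>1$ solves*

$$\rho^{-\lfloor(\lambda+1)/2\rfloor}+\rho^{-\lceil(\lambda+1)/2\rceil}=1.$$

*For every real $\lambda\ge2$, we have $2/(\lambda+1)\le h(\lambda)\le2/(\lambda-1)$.*

**Theorem 3 (Odd lag).** *For every $m$ and every odd $\lambda\ge3$,*

$$\frac{\lambda-1}{\lambda+1}\,m-3\ \le\ P_1(m,\lambda)\ \le\ \frac{\lambda-1}{\lambda+1}\,m+\log\Big(\frac m\lambda+1\Big)+3.$$

*The format of Section IV-A achieves the lower bound.*

Since $h(\lambda_c)<n$, Theorems 1 and 2 show that the useful fraction of the word jumps at $\lambda_c$. The proofs are in the Appendix.

### D. Convergence Analysis

We now let the server keep a full-precision iterate $\mathbf x_t\in[0,R]^d$ and publish each coordinate in the format of Section IV-A. Clients see only the decoded model $\hat{\mathbf x}_t$, clipped to the box. The server sets $\mathbf x_{t+1}=\Pi(\mathbf x_t-\eta\mathbf g_t)$, where $\Pi$ projects onto the box and $\mathbf g_t$ averages the uploads.

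**Assumption 1.** The loss $F$ is convex on $[0,R]^d$ and has a minimizer $\mathbf x^*$ there.

**Assumption 2.** We have $\|\mathbf g_t\|_\infty\le G$, and the mean of $\mathbf g_t$ given the past is a subgradient of $F$ at $\hat{\mathbf x}_t$.

Assumption 2 permits one-bit uploads, obtained by rounding each gradient coordinate to $\pm G$ without bias.

**Corollary 1 (Convex).** *Let $\lambda\ge3$ be odd, $\eta=R/(G\sqrt{(2\lambda+1)T})$ and $m\ge\frac{\lambda+1}{\lambda-1}\big(\frac12\log T+2\big)$. With one bit per parameter rewritten in each round,*

$$\mathbb E\,F\Big(\frac1T\sum_{t=0}^{T-1}\hat{\mathbf x}_t\Big)-F(\mathbf x^*)\le dRG\sqrt{\frac{2\lambda+1}{T}}.$$

For $\lambda=3$, any width $m\ge\log T+4$ gives $\sqrt7$ times the standard bound for uncompressed projected SGD.

## V. Evaluation

All numbers in this section follow from the theorems. No training experiments were run.

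### A. Overall Precision

Table II gives the limiting useful fraction with one activated bit. The change of regime is visible at moderate widths. For $m=32$ and $\lambda=2$, inequality (3) gives $R^*/(2\varepsilon)\le66$ over all formats. For $\lambda=3$, the explicit format gives $R^*/(2\varepsilon)\ge43{,}690$.

**Table II. Useful fraction of the word for $n=1$.**

| Lag $\lambda$ | $(1,2]$ | $2^+$ | 3 | 4 | 5 | 6 | 7 | 15 |
|---|---|---|---|---|---|---|---|---|
| $\lim P_1/m$ | 0 | 0.306 | 0.500 | 0.594 | 0.667 | 0.712 | 0.750 | 0.875 |

### B. Effect of the Number of Activated Bits

Activating more bits lowers the threshold, as Table III shows. It never removes the factor of two between $\lambda_c$ and $\lambda_0$.

**Table III. Threshold and size of the jump.**

| $n$ | $\lambda_0$ | $\lambda_c$ | Useful fraction at $\lambda_c^+$ |
|---|---|---|---|
| 1 | 1 | 2 | 0.306 |
| 2 | 1/3 | 2/3 | 0.275 |
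| 3 | 1/7 | 2/7 | 0.243 |
| 4 | 1/15 | 2/15 | 0.212 |

### C. Robustness to Joint Decoding

So far each parameter has had its own word, as in FedBiF. Suppose instead that $d$ parameters share $W$ cells of $nd$ bits, with arbitrary joint encoding and decoding. Every coordinate must be accurate for every $d$-tuple of trajectories.

**Theorem 4 (Joint formats).** *For $\lambda\ge\lambda_0$, every accurate joint format satisfies*

$$\log\frac R{2\varepsilon}\le\Big(1-\frac{\log(1+1/\lambda)}n\Big)m+\log m+O(1),$$

*with a constant independent of $d$.*

As $\lambda\to\infty$, the ratio $\log(1+1/\lambda)/h(\lambda)$ tends to $1/(2\ln2)\approx0.72$. At large lag, joint decoding can therefore recover at most about 28% of the lost bits.

## VI. Conclusion and Future Work

We determined how much precision survives cyclic bits freezing. At twice the data-rate limit, and at smaller lags, no format provides more than logarithmically many useful bits. Above that lag, RollBiF attains the optimal fraction $1-h(\lambda)/n$.

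These results concern deterministic formats and worst-case trajectories. Their additive terms make them uninformative at the widths of 3 or 4 bits used in the main experiments of [2]. Open problems include a closed form for $h$ at general real lags, the true second-order term in Theorem 1(b), and the thresholds for joint or randomized formats.

## Appendix

### A. Proof of Lemma 2

For $w,a_1,\dots,a_r\in[0,\lambda]$ with $r\ge1$,

$$w\le\sum_ia_i\quad\Longrightarrow\quad N_t(w)\le\sum_iN_t(a_i).\tag{4}$$

This is clear for $t=0$. For $t\ge1$, concatenating optimal lists for the $a_i$ gives a list for $w$. In particular, $N_t$ is nondecreasing in $w$. Also by (4), $N_{t+1}(w)\ge N_t(\min(\lambda,w+1))$. Iterating gives

$$N_t(0)\le N_t(\lambda)\le N_{t+\lceil\lambda\rceil}(0).\tag{5}$$

Induction on $s$ in (1) yields

$$N_s(w)N_t(0)\le N_{s+t}(w)\le N_s(w)N_t(\lambda).$$

Thus $N_t(0)$ is supermultiplicative and $N_t(\lambda)$ is submultiplicative. By Fekete's lemma and (5), they have a common exponent $h$, and $N_t(0)\le2^{ht}\le N_t(\lambda)$. Combining this with (5) gives the two-sided estimate, whose lower half is trivial for $t<\lceil\lambda\rceil$. Increasing $\lambda$ only adds lists, so $N_t(0)$ and $h$ cannot increase.

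Now let $\lambda\ge\lambda_c$. Take an optimal list $a_1\le\dots\le a_r$ with the fewest entries, and suppose $r>q$. Replace $a_1,a_2$ by $\min(\lambda,a_1+a_2)$. By (4), the cost does not increase. If $a_1+a_2\le\lambda$, the sum is unchanged. Otherwise $a_2>\lambda/2$, and the new sum is at least

$$\lambda+(q-1)\lambda/2\ge\lambda+1\ge w+1.$$

Either way we obtain a shorter optimal list, a contradiction. ∎

### B. Proof of Theorem 2

We use the following observation. Let $\Phi$ be positive and bounded on $[0,\lambda]$, and let $\rho>0$. Suppose each minimum in (1) is attained by a list with $\sum_i\Phi(a_i)\ge\rho\,\Phi(w)$. Then induction gives $N_t(w)\ge\rho^t\Phi(w)/\sup\Phi$, so $h\ge\log\rho$.

**Part (a).** Put $j=q/2$ and measure lengths in units of $\lambda_0$. For $\lambda=(1+\zeta)\lambda_c$ with $\zeta\ge0$, a list for $w$ has entries at most $2(1+\zeta)$ and sum at least $w+2j-1$. Let $\rho>1$ solve $\rho^2=j\rho+j$. This is the value in the theorem, and

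$$\rho/q=\big(1+\sqrt{1+8/q}\,\big)/4\le\varphi/2.$$

Put $\Phi(w)=\rho-1+w$. For $w=1$, use the list of $j$ twos. For $w=2$, use $j$ twos and a one. Both satisfy $\sum_i\Phi(a_i)=\rho\,\Phi(w)$. Hence $N_t(w)\le\rho^t\Phi(w)$ for $w\in\{1,2\}$, and $2^h\le\rho$.

Conversely, the identity $\rho(\rho-1)=(j-1)(\rho-1)+2j-1$ shows that any list with $r$ entries satisfies

$$\sum_i\Phi(a_i)-\rho\,\Phi(w)\ge(\rho-1)(r-j+1-w).$$

If $r\ge j+1$, the last factor is at least $2-w\ge-2\zeta$. If $r\le j$, then $w+2j-1\le2r(1+\zeta)$, so it is at least $j-r-2r\zeta$. In both cases it is at least $-q\zeta$. Since $\Phi\ge\rho-1$, we get $\sum_i\Phi(a_i)\ge(\rho-q\zeta)\Phi(w)$. Therefore $\rho-q\zeta\le2^h\le\rho$, which proves (a).

**Part (b).** We return to the original units. For an integer $w<\lambda$, use the list $(w+1)$. For $w=\lambda$, use $\big(\lfloor\frac{\lambda+1}2\rfloor,\lceil\frac{\lambda+1}2\rceil\big)$. Induction gives $N_t(w)\le\rho^{t+w}$ for integer $w$, so $h\le\log\rho$.

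For the lower bound, Lemma 2 with $q=2$ lets us consider only lists with one or two entries. It suffices to find a positive, increasing, convex $\Phi$ on $[0,\infty)$ with

$$\Phi(w+1)=\rho\,\Phi(w),\qquad 2\Phi(u/2)\ge\Phi(u)\quad(0\le u\le\lambda+1).\tag{6}$$

Indeed, one entry gives $\Phi(a_1)\ge\Phi(w+1)$. Two entries give $\Phi(a_1)+\Phi(a_2)\ge2\Phi(\frac{w+1}2)\ge\Phi(w+1)$.

Let $\Phi$ interpolate $\rho^w$ linearly between integers. Both sides of the inequality in (6) are affine between consecutive integers $u$. At an integer $u$, the inequality reads $\rho^{-\lfloor u/2\rfloor}+\rho^{-\lceil u/2\rceil}\ge1$, which holds for $u\le\lambda+1$. This proves the formula. In particular, $h(2k-1)=1/k$ for $k\ge2$.

For real $\lambda\ge2$, the function $\Phi(w)=4^{w/(\lambda+1)}$ satisfies (6) with $\rho=4^{1/(\lambda+1)}$, so $h\ge2/(\lambda+1)$. Monotonicity and the integer values give $h\le1/\lfloor\frac{\lambda+1}2\rfloor\le2/(\lambda-1)$. ∎

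### C. Lower Bounds above the Threshold

**Proof of Lemma 3.** Put $\rho=2^h$. By Theorem 2(a) and monotonicity, $\rho/q\le\varphi/2$. The *weight* of a node is the number of leaves below it. The *load* of a string is the total weight of the nodes reached by that string, over all copies. The empty string has load at most $2^\nu K\rho^B\le Kq^B$.

We label one level at a time. Fix a string of length $i<B$, and regard its $q$ extensions as initially empty bins. Process the nodes reached by the string one by one. Pad a node's children to $q$ with dummies of weight zero. Assign the heaviest child to the lightest bin, the second heaviest to the second lightest, and so on. Siblings thus receive different labels.

All child weights lie in $[0,\Delta]$, where $\Delta=K\rho^{B-i-1}$. Any two bins always differ by at most $\Delta$, because each step replaces their difference by a difference of two numbers in $[0,\Delta]$. The largest loads at successive depths therefore satisfy $L_{i+1}\le L_i/q+K\rho^{B-i-1}$. Hence

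$$L_B\le K+K\sum_{j\ge0}(\varphi/2)^j<7K.$$

At depth $B$, the load counts paths. ∎

**Accuracy of the block format.** In the tree phase, all lengths are at most $\lambda$. A fine round maps a length $w$ to

$$(w+1)/q=\lambda_0+(w-\lambda_0)/q,$$

so it preserves $w\le\lambda$. After $c$ fine rounds, (2) gives

$$w\le\lambda_0+(\lambda-\lambda_c)\le\lambda_0+\tfrac q2(\lambda-\lambda_c)=\tfrac q2\lambda-1.$$

The following coarse round produces length $2(w+1)/q\le\lambda$.

Since $1<(q-1)\lambda/2$, the last fine round produces length at most $(\lambda+1)/q\le3\lambda/4$. The final interval therefore lies in $I(A')$, where $A'$ is the next anchor.

**Decoding.** The symbols of a complete block identify its path, and hence its payload and leaf. The leaf and the tail symbols locate the final interval relative to $I(A)$. They thus determine $A'-A$ without knowledge of $A$.

The last $W$ symbols contain the current incomplete block, possibly empty, and the $J$ complete blocks before it. By Lemma 1, those complete blocks determine the current anchor modulo $2^{\nu J}$. Every anchor lies in $[-4,4R/\lambda]$, so it is determined exactly if $4R/\lambda+4<2^{\nu J}$.

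The decoder then knows the current payload. Sibling labels differ, so it can follow the current block and output the midpoint of the current interval. Thus $R^*/\lambda\ge2^{\nu J-2}-1$, and $P_n\ge\nu J-3$. The last inequality is trivial when $\nu J\le3$, which covers degenerate parameter choices.

Take $B=\lceil\sqrt{EW}\rceil$. Using $J\ge W/(B+E)-2$ and $\nu\ge(n-h)(B+E)-(nE+1)$, we obtain

$$P_n\ge(n-h)W-\frac{(nE+1)W}{B+E}-2nB-3\ge m-hW-6n\sqrt{EW}-3.\tag{7}$$

For fixed $n$ and $\lambda$, the tail length $E$ is constant. This proves the lower bound in Theorem 1(b).

**The explicit format.** If $|x_{(j-1)k}-y_{j-1}|\le k/2$, then $|x_{jk}-y_{j-1}|\le k$. The sign round restores $|x_{jk}-y_j|\le k/2$. In the next $k-1$ rounds, the error is at most $(2k-1)/2=\varepsilon$.

The decoder knows $y_j$ modulo $k2^J$, and $y_j\in[-k/2,R+k/2]$. Hence $R^*\ge k(2^J-1)$ and $P_1\ge J-2$. Since $J=\lfloor m(\lambda-1)/(\lambda+1)\rfloor$, the lower bound in Theorem 3 follows. It is trivial if $J=0$. ∎

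### D. Upper Bounds

Fix an accurate format, a horizon $T$ and a starting point $u\in[T/2,R-T/2]$. For a string $\beta$ of length $t\le T$, let $S_u(\beta)$ be the closure of the set of values $x_t$ over trajectories with $x_0=u$ and $(b_1,\dots,b_t)=\beta$. Write $|S|$ for Lebesgue measure.

The pair $(u,\beta)$ determines the word, so $S_u(\beta)$ has diameter, and hence measure, at most $\lambda$. For $t<T$, every next step of size at most $1/2$ is allowed. The sets $S_u(\beta b)$ therefore cover $S_u(\beta)+[-\frac12,\frac12]$. If $S_u(\beta)$ is nonempty, this gives

$$\sum_b|S_u(\beta b)|\ge|S_u(\beta)|+1.\tag{8}$$

**The counting bound.** Let $\lambda\ge\lambda_c$ and $T=W$. By (8), the measures of the nonempty sets $S_u(\beta b)$ form a list for $|S_u(\beta)|$. By induction, trajectories from $u$ produce at least $N_W(0)\ge2^{hW}/K$ strings of length $W$. These strings are the words at round $W$.

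Choose at least $(R-W)/(W+2\lambda)$ starting points in $[W/2,R-W/2]$, spaced $W+2\lambda$ apart. At round $W$, trajectories from different points are more than $\lambda$ apart, so their words differ. There are only $2^m$ words. Therefore

$$R\le W+K(W+2\lambda)2^{m-hW},$$

which is also true when $R<W$. Since $h\le n$, it follows that

$$P_n\le m-hW+\log\big(2K(W/\lambda+1)\big).\tag{9}$$

This completes Theorem 1(b). For $\lambda=2k-1$ we have $K=2^{(2k-1)/k}<4$, which completes Theorem 3.

If $\lambda\downarrow\lambda_c$ with $\log\frac1{\lambda-\lambda_c}=o(m)$, then $K$ is bounded and $E=o(m)$. The limit in Theorem 1(c) follows from (7), (9) and Theorem 2(a).

**The two-trajectory bound.** Let $\lambda<\lambda_c(1+2^{-m-2})$ and $T=2W+1$. Suppose that $R>2T+\lambda$, and put $u=T/2$ and $u'=R-T/2$. Up to round $T$, trajectories from $u$ and $u'$ are more than $\lambda$ apart. They can therefore never have the same word in the same round.

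We grow two strings $\beta,\beta'$, keeping $S_u(\beta)$ and $S_{u'}(\beta')$ nonempty. Let $s_t$ be the sum of their measures after round $t$, so $s_0=0$. In round $t$, choose the symbol $b$ that maximizes

$$\sigma_t=|S_u(\beta b)|+|S_{u'}(\beta'b)|.$$

By (8), $\sigma_t\ge(s_{t-1}+2)/q>0$. There are two cases.

- If both sets are nonempty, append $b$ to both strings and call the round *shared*. Then $s_t=\sigma_t$.
- Otherwise exactly one set is nonempty, so $\sigma_t\le\lambda$. Append $b$ on that side. The other side has at most $q-1$ nonempty extensions. By (8), one of them has measure at least $1/(q-1)=\lambda_c/2$, and we take it. Then $s_t\ge\sigma_t+\lambda_c/2$.

Since $(\lambda_c+2)/q=\lambda_c$, both cases give

$$s_t-\lambda_c\ \ge\ \sigma_t-\lambda_c\ \ge\ (s_{t-1}-\lambda_c)/q.\tag{10}$$

In particular, $\sigma_t-\lambda_c\ge-\lambda_cq^{-t}$.

Suppose some round $\tau\in\{2,\dots,W+1\}$ is not shared. Then $s_\tau-\lambda_c\ge\lambda_c/2-\lambda_c/4=\lambda_c/4$. For $1\le j\le W$, inequality (10) gives

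$$\sigma_{\tau+j}\ge\lambda_c\big(1+q^{-j}/4\big)\ge\lambda_c(1+2^{-m-2})>\lambda.$$

So rounds $\tau+1,\dots,\tau+W$ are all shared. If there is no such $\tau$, then rounds $2,\dots,W+1$ are all shared.

In either case, $W$ consecutive shared rounds end by round $T$. At that moment both sets are nonempty, so actual trajectories from $u$ and $u'$ have the same word. This is a contradiction. Hence $R\le4W+2+\lambda$, which proves (3) and the upper bound in Theorem 1(a). ∎

### E. Lower Bound below the Threshold

Let $\mu=(q-1)\lambda-1>0$ and $R=\mu W/6-\lambda$, with $W\ge2$ large enough that $R>0$. Shift the range to $[-R/2,R/2]$. Identify the symbols with the odd integers in $[-(q-1),q-1]$.

We modify a leaky predictor so that it forgets exactly. Put $\gamma=1-1/W$ and $\xi=\gamma^W/(1-\gamma^W)$. Then $\xi\le1/(e-1)<3/5$. Define

$$Y_t=\gamma Y_{t-1}+b_t,\qquad \hat x_t=\varepsilon\Big(Y_t-\frac\xi W\sum_{i=1}^WY_{t-i}\Big).$$

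For $j\ge W$, the coefficient of $b_{t-j}$ in $\hat x_t/\varepsilon$ is $\gamma^{j-W}\big(\gamma^W-\xi(1-\gamma^W)\big)=0$. Thus $\hat x_t$ depends only on the current word.

To initialize, prepend a trajectory of at least $W$ rounds from $0$ to $x_0$, with all variables equal to zero before it. We show by induction that the encoder can maintain

$$|\hat x_t-x_t|\le\varepsilon,\qquad |Y_t|\le M:=\frac{5(R+\lambda)}{2\lambda}.$$

We have $\hat x_t=\hat x_{t-1}+r_t+\varepsilon b_t$, where

$$r_t=-\frac\varepsilon W\big(Y_{t-1}+\xi(Y_{t-1}-Y_{t-W-1})\big).$$

By the induction hypothesis,

$$|r_t|\le\frac{11\varepsilon M}{5W}=\frac{11(R+\lambda)}{4W}\le\frac\mu2.$$

Hence $|x_t-\hat x_{t-1}-r_t|\le\varepsilon+\frac12+\frac\mu2=q\varepsilon$, and some symbol $b_t$ gives $|\hat x_t-x_t|\le\varepsilon$. Then

$$|Y_t|\le|\hat x_t|/\varepsilon+\xi M\le\tfrac25M+\tfrac35M=M.$$

The format is therefore accurate, and $P_n\ge\log\big(\mu W/(6\lambda)-1\big)$. This completes Theorem 1. ∎

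### F. Proofs of Theorem 4 and Corollary 1

**Theorem 4.** Define the sets $S_{\mathbf u}(\beta)\subset\mathbb R^d$ as in Appendix D, with $T=W$. Each has volume at most $\lambda^d$. The Brunn–Minkowski inequality states that $|S+C|^{1/d}\ge|S|^{1/d}+|C|^{1/d}$ for nonempty compact sets. With $C=[-\frac12,\frac12]^d$, it gives $|S+C|\ge(1+1/\lambda)^d|S|$ for our sets.

The total volume is at least 1 after the first round. It grows by a factor of at least $(1+1/\lambda)^d$ in each later round. Each starting point thus produces at least $\big((1+1/\lambda)^W/(\lambda+1)\big)^d$ words at round $W$.

Use the $d$-fold product of the starting points from the counting bound. Different points give disjoint sets of words, and there are $2^{md}$ words. Taking $d$-th roots gives

$$R\le W+(W+2\lambda)(\lambda+1)\,2^m(1+1/\lambda)^{-W}.$$

Since $1+1/\lambda\le q$, the theorem follows. ∎

**Corollary 1.** Each coordinate moves by at most $\delta=\eta G$. With $\varepsilon=\lambda\delta$,

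$$\frac R{2\varepsilon}=\frac{\sqrt{(2\lambda+1)T}}{2\lambda}<\frac{\sqrt T}2.$$

By Theorem 3 and the choice of $m$, we have $\|\hat{\mathbf x}_t-\mathbf x_t\|_\infty\le\lambda\eta G$ on every sample path. Telescoping $\|\mathbf x_{t+1}-\mathbf x^*\|^2\le\|\mathbf x_t-\eta\mathbf g_t-\mathbf x^*\|^2$ and adding this error gives

$$\frac1T\sum_{t<T}\langle\mathbf g_t,\hat{\mathbf x}_t-\mathbf x^*\rangle\le\frac{dR^2}{2\eta T}+\frac{\eta dG^2}2+\lambda\eta dG^2.$$

Take expectations, apply convexity and substitute $\eta$. ∎
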